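\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\indi}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Slow Learning Curves Make Models Similar and Interchangeable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers trained for the same benchmark make largely the same mistakes. Mania et al.\ showed that this protects test sets from overuse. They left the cause open, and their strongest estimates assume that models err independently given the difficulty of an example. We derive both phenomena from the learning curve, for near-optimal learners under an arbitrary prior on the labeling rule. If the optimal cross-entropy decreases at rate $V$ per unit of $\log N$, then optimal models trained on independent samples of size $N$ are at squared Hellinger distance $O(V)$. Our main theorem is that the remaining differences obey concentration of measure: every Lipschitz statistic of the trained model has variance $\tilde O(V^{2/3}N^{-1/3})$ across runs. For a power law $N^{-\beta}$ with $0<\beta<1$ this is polynomially smaller than $V$, and it is tight up to a logarithm for every such $\beta$. With no assumption on the learning curve, the variance is $\tilde O(N^{-1/3})$ on average over sample sizes. The proof rests on a transport inequality that holds for every learner and every data distribution.
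\end{abstract}

\section{Introduction}

A benchmark receives submissions from many groups, who use different architectures, different random seeds, and often different training data. The resulting models nevertheless fail on largely the same examples. Mania et al.~\cite{mania} found that the 0-1 losses of two ImageNet models agree on $85\%$ of images on average, against $62\%$ if mistakes were independent. They proved that such similarity increases the number of models a test set can support. Their largest gains rest on a further \emph{Naive Bayes} assumption: all models have the same error rate, all pairs have the same similarity, and mistakes are independent once the difficulty of an example is fixed.

These are two different regularities. The first says that models are close to each other. The second says that the differences that remain have no structure, so that there are no good runs, no bad runs, and no clusters of runs. We call the second property \emph{interchangeability}. Jordan~\cite{jordan} later observed it in repeated training runs of neural networks. Mania et al.\ asked why models are similar and what other dependencies hold among them.

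In this work, we trace both properties to a third familiar fact: more data helps only slowly. Excess loss typically decays like $N^{-\beta}$ in the training set size $N$, with $\beta$ well below one~\cite{hestness,kaplan}. We show that variation between training runs can be converted into lower loss. Converting all of it takes a constant factor more data. Converting the part that a single statistic can detect takes only a vanishing fraction more. A learner that is close to a slow optimal learning curve therefore has little variation of the first kind and far less of the second.

\subsection{Our contributions}

We allow an arbitrary prior on the rule that labels inputs. We assume no parametric form, smoothness, or independence structure. Let $V$ be the slope of the optimal learning curve against $\log N$.

Section~\ref{sec:similarity} shows, by short arguments, that independently trained optimal models are at squared distance $O(V)$. Under a power law, $V$ is at most $\beta$ times the excess loss.

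Our main result, Theorem~\ref{thm:main}, shows that every Lipschitz statistic of an optimal model has variance $\tilde O(V^{2/3}N^{-1/3})$ across runs. The statistic may depend on the true labeling rule. Thus trained models behave like random points on a high-dimensional sphere, where any one measurement varies much less than the distance between two points. Theorem~\ref{thm:lower} shows that the rate is tight for every $\beta\in(0,1)$. The inequality behind the upper bound, Theorem~\ref{thm:transport}, involves neither a prior nor optimality. It turns any learner into one that uses slightly more data and does better on every distribution on which the first fails to concentrate.

Section~\ref{sec:benchmarks} returns to benchmarks. We derive an approximate Naive Bayes structure with a real-valued difficulty, bound the true gain from picking the best of $k$ runs, and bound the overfitting of an adaptive analyst whose final model is near-optimal.

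\subsection{Related work}

The closest explanation of model agreement is due to Eaton et al.~\cite{eaton}. They compare two models with their average, and bound their disagreement by the improvement available from doubling the model size. Theorem~\ref{thm:similar}(a) is their argument with sample size in place of model size and logarithmic pooling~\cite{heskes} in place of averaging. Theisen et al.~\cite{theisen} relate disagreement to the gain from majority voting, and Ravanbakhsh et al.~\cite{ravanbakhsh} fit power laws to both loss and ensemble spread. These works concern the distance between models. Our main theorem concerns fluctuations at a polynomially smaller scale.

Concentration in Bayes-optimal inference is studied under the names of self-averaging and replica symmetry. The pinning lemma~\cite{montanari} decorrelates a posterior given one data set. Barbier and Macris~\cite{barbiermacris} and Barbier and Panchenko~\cite{barbierpanchenko} prove that overlaps of posterior samples concentrate, and a cube-root rate already appears in the former. Their arguments add a side channel and use concentration of the free energy, which is checked model by model. Theorem~\ref{thm:main} conditions on the truth and holds for every prior. It needs no side channel, and it covers all Lipschitz statistics of the predictor, including similarities between models trained on different data.

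Deriving concentration from a transport inequality is the method of Marton~\cite{marton} and Talagrand~\cite{talagrand}. Lemma~\ref{lem:simulation} draws on online thinning~\cite{dwivedi} and on the simulation of a distribution with a short message~\cite{harsha}. We also use the progressive mixture rule~\cite{yangbarron}. Our lower bound is a variant of the multitask parity problem of Michaud et al.~\cite{michaud}.

\section{Problem setup}

Let $\mu$ be a fixed distribution on a standard Borel input space $\Xcal$. Let $\Ycal$ be a finite set of at least two labels, and put $\Zcal=\Xcal\times\Ycal$. A \emph{model} $f$ assigns to each input a distribution $f(x)=f(\cdot\mid x)$ on $\Ycal$. The unknown labeling rule $\theta$ is itself a model. Examples $z=(x,y)$ are drawn i.i.d.\ from the distribution $\Dcal_\theta$ given by $x\sim\mu$ and $y\sim\theta(x)$. We use the cross-entropy loss and the Hellinger distance,
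\[
\ell_\theta(f)=\EE_{(x,y)\sim\Dcal_\theta}[-\log f(y\mid x)],
\qquad
d(f,g)^2=\EE_{x\sim\mu}\big\|\sqrt{f(x)}-\sqrt{g(x)}\big\|_2^2 .
\]
A \emph{learner} $A$ maps a training set $S\sim\Dcal_\theta^N$ and an independent seed $U$ to a model. It may use $\mu$. We write $P_\theta$ for the law of $A(S,U)$ and $\ell_\theta(A)$ for its expected loss. A \emph{run} is a draw from $P_\theta$.

Now let $\theta$ be drawn from an arbitrary prior. Expectations include this draw unless $\theta$ is fixed. The \emph{learning curve} $L(N)$ is the least value of $\EE\,\ell_\theta(A)$ over learners with $N$ examples. It is nonincreasing and lies in $[0,\log|\Ycal|]$. It is attained by the \emph{Bayes learner}, which returns the posterior mean of $\theta$. The \emph{gap} of a learner is $\Delta=\EE\,\ell_\theta(A)-L(N)$, which we take to be finite. We set
\[
V=V(N)=\sup_{M>N}\,N\,\frac{L(N)-L(M)}{M-N},
\qquad
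\Lambda=\log(4N|\Ycal|).
\]
If $L(M)=L_\infty+aM^{-\beta}$ for $M\ge N$, then convexity gives $V\le\beta aN^{-\beta}$.

To pass from models to classifiers, define the margin
\[
m_f(x,y)=\sqrt{f(y\mid x)}-\max_{y'\ne y}\sqrt{f(y'\mid x)}
\]
and the error indicator $q_f(z)=\indi\{m_f(z)\le0\}$. The similarity of $f$ and $g$ in the sense of~\cite{mania} is $\PP_z(q_f(z)=q_g(z))$. A learner can break near ties arbitrarily at almost no cost in loss. Statements about $q_f$ therefore involve the frequency of near ties,
\[
\omega(\tau)=\PP(|m_f(z)|\le\tau),
\]
where the probability is over $\theta$, the run $f$, and a fresh example $z$. Since the margin involves two distinct coordinates of $\sqrt{f(x)}$, we have
\begin{equation}\label{eq:margin}
|m_f(z)-m_g(z)|\le\sqrt2\,\big\|\sqrt{f(x)}-\sqrt{g(x)}\big\|_2 .
\end{equation}

\section{Similarity between models}
\label{sec:similarity}

We first bound the distance between two good models. Let $f\star g$ be their normalized geometric mean, so that $(f\star g)(y\mid x)\propto\sqrt{f(y\mid x)g(y\mid x)}$. The normalizer at $x$ equals $1-\frac12\|\sqrt{f(x)}-\sqrt{g(x)}\|_2^2$, and it is almost surely positive when both losses are finite. From $\log(1-t)\le-t$ we obtain
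\begin{equation}\label{eq:pool}
2\,\ell_\theta(f\star g)\le\ell_\theta(f)+\ell_\theta(g)-d(f,g)^2 .
\end{equation}
Two distant models can thus be pooled into a better one, and the learning curve limits how much better it can be.

\begin{theorem}\label{thm:similar}
\emph{(a)} If $f$ and $g$ are computed from a common pool of $M$ examples, then
\[
\EE\,d(f,g)^2\le\EE\,\ell_\theta(f)+\EE\,\ell_\theta(g)-2L(M).
\]
In particular, learners with gaps $\Delta$ and $\Delta'$, run on identical, overlapping, or independent training sets of size $N$, satisfy $\EE\,d(f,g)^2\le\Delta+\Delta'+2V$.

\emph{(b)} Let $f$ be a run of the Bayes learner and let $\bar f_\theta=\EE[f\mid\theta]$. Then
\[
\EE\,\KL\big(f(x)\,\|\,\bar f_\theta(x)\big)\le N\big(L(N-1)-L(N)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:similarity}. There we also give the version of (b) for squared loss, which has a simple form. If the optimal mean squared error is $aN^{-\beta}$, then the errors of two independently trained Bayes models have correlation at least $1-\beta-O(1/N)$.

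\begin{corollary}\label{cor:zeroone}
Let $f$ be a run of a learner with near-tie frequency $\omega$, and let $g$ be any random model. For a fresh example $z$ and every $\tau>0$,
\[
\PP(q_f(z)\ne q_g(z))\le\omega(\tau)+2\,\EE\,d(f,g)^2/\tau^2 .
\]
\end{corollary}
\begin{proof}
If the indicators differ, then $|m_f|\le\tau$ or $|m_f-m_g|>\tau$. Apply \eqref{eq:margin} and Markov's inequality.
\end{proof}

For instance, suppose the excess loss is $R=aN^{-\beta}$ and $\omega(\tau)\le\kappa\tau R$. Taking $\tau=(\beta/\kappa)^{1/3}$ shows that two Bayes models have expected similarity at least $1-5\kappa^{2/3}\beta^{1/3}R$.

The squared distance can really be of order $V$. Suppose each input has an independent uniform binary label that must be memorized~\cite{hutter}. Then $L(N)=\log2\sum_x\mu(x)(1-\mu(x))^N$. Two independent Bayes models differ exactly on the inputs that only one of them has seen, so
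\[
\EE\,d(f,g)^2=\frac{2(2-\sqrt2)}{\log 2}\big(L(N)-L(2N)\big).
\]
When $\mu(x)\propto x^{-1/(1-\beta)}$ on the positive integers, this quantity and $V$ are both of order $N^{-\beta}$.

\section{Interchangeability of models}
\label{sec:main}

Theorem~\ref{thm:similar} leaves room for structure. Half of the training sets might yield one type of model and half another, with the two types at squared distance $s$. A learner holding one model of each type could pool them and gain $s/2$. Obtaining the second model from a fresh training set costs order $N$ examples, which shows only that $s\lesssim V$.

We will obtain the second model much more cheaply. With $m\ll N$ spare examples and about $N/m$ nats of advice, a training set can be edited into one of either type. The advice depends on $\theta$, but another $m$ examples can replace it at a cost of about $N/m^2$ in loss. This suggests $s\lesssim mV/N+N/m^2$, and the best $m$ gives $s\lesssim V^{2/3}N^{-1/3}$. The following definition lets us state the result in general.

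\begin{definition}
The $r$-dimensional \emph{observable variance} of a learner at $\theta$ is
\[
\sigma_r^2(\theta)=\sup_\Phi\ \EE_{f\sim P_\theta}\big\|\Phi(f)-\EE_{P_\theta}\Phi\big\|_2^2,
\]
where $\Phi$ ranges over maps from models to $\RR^r$ with $\|\Phi(f)-\Phi(g)\|_2\le d(f,g)$. We write $\sigma_r^2=\EE\,\sigma_r^2(\theta)$.
\end{definition}

Examples with $r=1$ include the distance to the truth, the distance to any other fixed model, and the accuracy of predictions sampled from $f$.

\begin{theorem}\label{thm:main}
For every prior, every learner with gap $\Delta$, and every $r\ge1$,
\begin{equation}\label{eq:main}
\sigma_r^2\le4\Delta+48\,V^{2/3}\Big(\frac{r\Lambda}{N}\Big)^{1/3}.
\end{equation}
Moreover, let $\sigma_r^2[N]$ denote the observable variance of the Bayes learner with $N$ examples. For every $N_0\ge1$, with $G=L(N_0)-L(4N_0)\le\log|\Ycal|$,
\begin{equation}\label{eq:average}
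\frac1{N_0}\sum_{N=N_0}^{2N_0-1}\sigma_r^2[N]\le80\,G^{2/3}\Big(\frac{r\log(8N_0|\Ycal|)}{N_0}\Big)^{1/3}.
\end{equation}
\end{theorem}

Under a power law, the Bayes learner has $\sigma_1^2=\tilde O(N^{-(1+2\beta)/3})$. Up to a logarithm, this is smaller than the distance bound of Section~\ref{sec:similarity} by a factor $N^{(1-\beta)/3}$. Inequality \eqref{eq:average} is uniform over all learning problems. In particular, it applies when the number of parameters grows with $N_0$ and independent runs stay a constant distance apart. The exponents cannot be improved.

\begin{theorem}\label{thm:lower}
For every $\beta\in(0,1)$ there are an input distribution and a prior with binary labels such that, for all large $N$, we have $L(N)=\Theta(N^{-\beta})$ and $V(N)=O(N^{-\beta})$, and the Bayes learner has $\sigma_1^2=\Omega(N^{-(1+2\beta)/3})$.
\end{theorem}

Theorem~\ref{thm:main} follows from an inequality that holds for each $\theta$ separately. For laws $P,Q$ on models, let $W_2^2(P,Q)$ be the infimum of $\EE\,d(f,g)^2$ over couplings of $f\sim P$ and $g\sim Q$.

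\begin{theorem}\label{thm:transport}
Let $A$ be any learner with $N$ examples and let $1\le m\le N$ be an integer. There is a learner $A^+$ with $N+2m$ examples such that the following holds. For every $\theta$ with $\ell_\theta(A)<\infty$ and every law $Q$ on models with $\KL(Q\|P_\theta)<\infty$,
\begin{equation}\label{eq:transport}
W_2^2(P_\theta,Q)+\ell_\theta(A)-\EE_Q\,\ell_\theta
\le2\big(\ell_\theta(A)-\ell_\theta(A^+)\big)+\frac{2\Lambda}{m}\Big(1+\frac{20N}{m}\KL(Q\|P_\theta)\Big).
\end{equation}
Consequently, for every such $\theta$ and every $r\ge1$,
\begin{equation}\label{eq:pointwise}
\sigma_r^2(\theta)\le4\big(\ell_\theta(A)-\ell_\theta(A^+)\big)+\frac{32\,r\Lambda N}{m^2}.
\end{equation}
\end{theorem}

The proof combines \eqref{eq:pool} with the next lemma, which makes the editing step precise. In the lemma, $K$ edits a sample without knowing the data distribution and $K'$ edits it with full knowledge. The divergence between them measures the advice.

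\begin{lemma}\label{lem:simulation}
Let $1\le m\le N$. There is a Markov kernel $K$ from $\Zcal^{N+m}$ to $\Zcal^N$, depending only on $\mu$, $\Ycal$, $N$ and $m$, with the following property. For every $\theta$ and every law $Q$ on $\Zcal^N$ with $b=\KL(Q\|\Dcal_\theta^N)<\infty$, there is a kernel $K'$ that maps $S\sim\Dcal_\theta^{N+m}$ to a sample with law exactly $Q$ and satisfies
\[
\EE_S\,\KL\big(K'(\cdot\mid S)\,\|\,K(\cdot\mid S)\big)\le\Lambda\Big(1+\frac{20Nb}{m}\Big).
\]
\end{lemma}

Appendix~\ref{app:main} proves the lemma and Theorems~\ref{thm:transport} and~\ref{thm:main}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

Two features of Theorem~\ref{thm:main} are necessary. The first is the term in $\Delta$. If labels are fair coins, a learner that predicts $1/2\pm t$ with a random sign has both $\Delta$ and $\sigma_1^2$ of order $t^2$, while $V=0$. The second is that $\mu$ does not depend on $\theta$. Otherwise, take random labels on a huge domain and let one input in $N_0$ spell out all of them. The Bayes model is then either perfect or nearly useless, each with constant probability, throughout $N_0\le N<2N_0$.

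\section{Consequences for benchmarks}
\label{sec:benchmarks}

We now apply these results to the errors of several models evaluated on the same data.

\subsection{Naive Bayes structure}

Let $f_1,\dots,f_k$ be independent runs of a learner for the same $\theta$. Define the \emph{difficulty} of an example by $p_\theta(z)=\EE_{f\sim P_\theta}\,q_f(z)$, and let $\bar p=\EE\,p_\theta(z)$ be the average error rate. For a pattern $v\in\{0,1\}^k$ with $|v|$ ones, set
\[
F_v=\PP_z\big((q_{f_1}(z),\dots,q_{f_k}(z))=v\big),
\qquad
F_v^{\mathrm{NB}}=\EE_z\big[p_\theta(z)^{|v|}(1-p_\theta(z))^{k-|v|}\big].
\]
The first quantity describes the $k$ models actually trained. The second describes models that err independently given the difficulty. The assumption of~\cite{mania} is that the pattern frequencies have the second form, with a difficulty that takes the value zero and one other value. By definition $\EE[F_v\mid\theta]=F_v^{\mathrm{NB}}$. We show that the identity nearly holds without averaging over runs.

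\begin{corollary}\label{cor:nb}
For every $v\ne0$ and $\tau>0$,
\[
\EE\,|F_v-F_v^{\mathrm{NB}}|\le2k\,\omega(\tau)+\frac{\pi}{\tau}\sqrt{k\,\sigma_1^2\,(\bar p+\omega(\tau))}.
\]
If instead each model samples its prediction independently from $f_j(x)$, and errors and difficulty are defined accordingly, then $\EE\,|F_v-F_v^{\mathrm{NB}}|\le\sqrt{8k\,\sigma_1^2\,\bar p}$.
\end{corollary}
\begin{proof}
Let $\alpha(t)$ increase linearly from $0$ to $\pi/2$ on $[-\tau,\tau]$ and be constant on either side. Put $c_1(f,z)=\cos\alpha(m_f(z))$ and $c_0(f,z)=\sin\alpha(m_f(z))$, and define
\[
H=\Big(\EE_z\prod_{j=1}^kc_{v_j}(f_j,z)^2\Big)^{1/2}.
\]
Away from near ties, $c_1^2=q_f$ and $c_0^2=1-q_f$. Hence $\EE|F_v-H^2|\le k\omega(\tau)$, and $\EE H^2\le\bar p+\omega(\tau)$ because $v\ne0$. By \eqref{eq:margin} and the triangle inequality in $L^2(\Dcal_\theta)$, the function $H$ is $\pi/(\sqrt8\tau)$-Lipschitz in each $f_j$. The Efron--Stein inequality gives $\EE\Var(H\mid\theta)\le k\pi^2\sigma_1^2/(8\tau^2)$. If $H'$ is an independent copy of $H$ given $\theta$, then
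\[
\EE\big|H^2-\EE[H^2\mid\theta]\big|\le\EE\big[|H-H'|(H+H')\big]\le\sqrt{8\,\EE\Var(H\mid\theta)\cdot\EE H^2}.
\]
The first claim follows by the triangle inequality. For sampled predictions take $c_0=\sqrt{f(y\mid x)}$ and $c_1=\sqrt{1-f(y\mid x)}$. Then $H^2=F_v$, $\EE H^2\le\bar p$, and $H$ is $1$-Lipschitz in each $f_j$.
\end{proof}

Consider the Bayes learner under a power law with $\beta<1$. Suppose $k$ is fixed and $\bar p=\Omega(N^{-\beta})$. For sampled predictions, the deviation from Naive Bayes is $\bar p\cdot\tilde O(N^{-(1-\beta)/6})$. For top-label predictions with $\omega(\tau)=O(\tau\bar p)$, the choice $\tau=N^{-(1-\beta)/12}$ gives $\bar p\cdot\tilde O(N^{-(1-\beta)/12})$. In both cases the deviation is a vanishing fraction of the error rate, which the distance bound alone does not give.

\subsection{Model selection and test set reuse}

Interchangeability also limits what can be gained by selecting among runs, even with access to the population loss.

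\begin{corollary}
Let $f_1,\dots,f_k$ be independent runs of a learner $A$ with gap $\Delta$. If $k\ge2$ and $\Lambda\log k\le NV$, then
\[
\EE\Big[\ell_\theta(A)-\min_j\ell_\theta(f_j)\Big]\le2\Delta+51\,V^{2/3}\Big(\frac{\Lambda\log k}{N}\Big)^{1/3}.
\]
\end{corollary}
\begin{proof}
Given $\theta$, the law $Q$ of the best run has density at most $k$ with respect to $P_\theta$. Thus $\KL(Q\|P_\theta)\le\log k$. We average \eqref{eq:transport} over the prior and use $\EE\,\ell_\theta(A^+)\ge L(N)-2mV/N$. This bounds the left side by $2\Delta+4mV/N+43\Lambda N\log k/m^2$. Take $m=\lceil t\rceil$ with $t=(\Lambda N^2\log k/V)^{1/3}$. Since $V\le N\log|\Ycal|$, we have $1/2\le t\le N$, and so $m\le\min\{2t,N\}$.
\end{proof}

Finally, consider an analyst with $N$ training examples who reuses an independent test set $T$ of size $n$. Suppose that, given the training set and seed, the final model $f$ is one of at most $e^B$ candidates. A fixed list of $k$ models has $B=\log k$, and $k$ adaptive rounds with exact test errors have $B=k\log(n+1)$. The adaptive bound of~\cite{mania} assumes a small similarity cover of all these candidates, most of which are never trained. Near-optimality of the final model can take the place of that assumption.

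\begin{corollary}
Let $\Delta=\EE\,\ell_\theta(f)-L(N)$, and let $\omega$ be the near-tie frequency of the Bayes learner. For $\tau>0$ put $\varepsilon=\omega(\tau)+2(\Delta+2Vn/N)/\tau^2$. The test error $\EE_T[q_f]$ satisfies
\[
\EE\,\big|\EE_T[q_f]-\EE_{\Dcal_\theta}[q_f]\big|\le\frac1{2\sqrt n}+\sqrt{\frac{2\varepsilon(B+2)}{n}}+\frac{B+2}{n}.
\]
\end{corollary}
\begin{proof}
Let $f^*$ be the Bayes model for the training set. It is independent of $T$ given $\theta$, so its expected deviation is at most $1/(2\sqrt n)$. Write $\varepsilon_g=\PP_z(q_g\ne q_{f^*})$. Theorem~\ref{thm:similar}(a) with $M=N+n$ and Corollary~\ref{cor:zeroone} give $\EE\,\varepsilon_f\le\varepsilon$. Let $t^*$ be the least $t\ge0$ such that every candidate $g$ satisfies
\[
\big|(\EE_T-\EE_{\Dcal_\theta})[q_g-q_{f^*}]\big|\le\sqrt{2\varepsilon_gt/n}+t/n .
\]
Bernstein's inequality and a union bound give $\PP(t^*>t)\le2e^{B-t}$, so $\EE\,t^*\le B+2$. Take $g=f$ and apply the Cauchy--Schwarz inequality.
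\end{proof}

\section{Conclusions and future work}

Near-optimal learners on a slow learning curve produce similar models, and optimal ones vary far less in any single Lipschitz statistic than they do in distance. We determined the worst-case size of this variation up to a logarithm. An approximate Naive Bayes structure follows from it.

We have not shown that practical networks are near-optimal, and our constants are too large for numerical guarantees on ImageNet. Inequality \eqref{eq:pointwise} asks only that a learner be competitive with its own modification $A^+$ on the distribution at hand. However, $A^+$ averages over a very large number of retrainings. An efficient version would extend the theory to learners that are optimal for their compute budget. It would also be useful to test the predicted relation between scaling exponents and error correlations by training on disjoint data.

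\appendix

\section{Proofs for Section~\ref{sec:similarity}}
\label{app:similarity}

\begin{proof}[Proof of Theorem~\ref{thm:similar}]
The model $f\star g$ is computed from $M$ examples, so its expected loss is at least $L(M)$. Part (a) follows from \eqref{eq:pool} and from $L(N)-L(2N)\le V$.

For (b) we use subadditivity of entropy together with its variational formula \cite[Chapter~4]{blm}. Let $Z\ge0$ be a bounded function of independent variables, and let $Z_i\ge0$ be bounded and not depend on the $i$th variable. Then
\[
\EE\Big[Z\log\frac{Z}{\EE Z}\Big]\le\sum_i\EE\Big[Z\log\frac Z{Z_i}-Z+Z_i\Big].
\]
Fix $\theta$, $x$ and $y$. Apply this to $Z=f(y\mid x)$ and $Z_i=f^{(i)}(y\mid x)$, where $f^{(i)}$ is the Bayes model without the $i$th example. Summing over $y$ cancels the linear terms. Averaging over $\theta$ and $x$ then gives
\[
\EE\,\KL\big(f(x)\|\bar f_\theta(x)\big)\le\sum_{i=1}^N\EE\,\KL\big(f(x)\|f^{(i)}(x)\big).
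\]
Given the training set and $x$, a fresh label has law $f(x)$. Each summand therefore equals $L(N-1)-L(N)$.
\end{proof}

\paragraph{Squared loss.} Let $R(N)=\EE\|f-\theta\|^2$ for the Bayes learner, with the norm of $L^2(\mu;\RR^{\Ycal})$. The Efron--Stein inequality and orthogonality of martingale increments give
\[
\EE\|f-\bar f_\theta\|^2\le\sum_i\EE\|f-f^{(i)}\|^2=N\big(R(N-1)-R(N)\big).
\]
Independent runs satisfy $\EE\langle f-\theta,g-\theta\rangle=R(N)-\EE\|f-\bar f_\theta\|^2$. If $R(N)=aN^{-\beta}$, this is at least $(1-\beta-O(1/N))R(N)$.

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
Write $\Dcal=\Dcal_\theta$, $c=|\Ycal|$, and $\delta=m/(2N)\le1/2$. Let $\nu$ be the product of $\mu$ and the uniform distribution on $\Ycal$, so that $d\Dcal/d\nu\le c$. Both kernels read one point per round, starting with the entries of $S$ in order. They append points to an output list and stop when it has length $N$.

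\emph{The kernel $K$.} If $S$ is exhausted, further points are drawn from $\nu$. The point just read is kept, that is, appended to the output, with probability $1/(1+\delta)$. If it is not kept, then with probability $1/(N+1)$ a new draw from $\nu$ is appended, and otherwise nothing is appended.

\emph{The kernel $K'$.} If $S$ is exhausted, further points are drawn from $\Dcal$. Let $\lambda$ be the density, with respect to $\Dcal$, of the next coordinate under $Q$ given the current output. Put
\[
g=\min\{\lambda,1+\delta\},\qquad\rho=\int(\lambda-g)\,d\Dcal .
\]
The point $\xi$ just read is kept with probability $g(\xi)/(1+\delta)$. If it is not kept, then with probability $\rho/(\delta+\rho)$ a new draw from $(\lambda-g)\Dcal/\rho$ is appended, and otherwise nothing is appended.

\emph{The output of $K'$.} When $S\sim\Dcal^{N+m}$, each point read has law $\Dcal$ and is independent of the earlier rounds. Given those rounds, it is not kept with probability $1-(1-\rho)/(1+\delta)=(\delta+\rho)/(1+\delta)$. The round therefore appends a point according to the sub-probability measure
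\[
\frac{g\,\Dcal}{1+\delta}+\frac{(\lambda-g)\Dcal}{1+\delta}=\frac{\lambda\,\Dcal}{1+\delta}.
\]
Hence the output has law $Q$. Also, given the past, the number of rounds spent on each output position is geometric with mean $1+\delta$. The total number of rounds $T$ has mean $N+m/2$ and variance $N\delta(1+\delta)$.

\emph{Three scalar bounds.} Let $\varphi(t)=t\log t-t+1$. Since $\varphi''\ge1/2$ on $(0,2]$, we have $\varphi(t)\ge(t-1)^2/4$ on $[0,2]$. For $t\ge1+\delta$, convexity gives $\varphi(t)/(t-1)\ge\varphi(1+\delta)/\delta\ge\delta/4$, and so $t\log t=\varphi(t)+t-1\le5\varphi(t)/\delta$. Therefore, pointwise,
\begin{equation}\label{eq:scalar}
(g-1)^2\le4\varphi(\lambda),\qquad
\lambda-g\le\frac{4\varphi(\lambda)}{\delta},\qquad
(\lambda-g)\log\lambda\le\frac{5\varphi(\lambda)}{\delta}.
\end{equation}
Let $\kappa_i=\int\varphi(\lambda)\,d\Dcal$ for the density $\lambda$ used at output position $i$. The chain rule for relative entropy gives $\sum_i\EE\,\kappa_i=b$.

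\emph{The divergence.} By data processing, it suffices to bound the divergence between the laws, given $S$, of all random choices made by the two procedures. We expand it by the chain rule and average over $S$. All expectations are under $K'$. There are three kinds of choices.

First, each point drawn after $S$ is exhausted costs $\KL(\Dcal\|\nu)\le\log c$. From $(u-m/2)_+\le u^2/(2m)$, the expected number of such points is
\[
\EE(T-N-m)_+\le\frac{\Var T}{2m}=\frac{1+\delta}4\le\frac12 .
\]

Second, the decision to keep $\xi$ compares Bernoulli laws with parameters $g(\xi)/(1+\delta)$ and $1/(1+\delta)$. Its cost is at most their chi-squared divergence, which is $(g(\xi)-1)^2/\delta$. By \eqref{eq:scalar}, a round at position $i$ costs at most $4\kappa_i/\delta$ in expectation. Such a position takes $1+\delta\le3/2$ rounds on average, so these decisions cost at most $6b/\delta$ in total.

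Third, when a point is not kept, the choice of what to append costs
\begin{align*}
&\frac{\delta}{\delta+\rho}\log\frac{\delta(N+1)}{(\delta+\rho)N}
+\int\frac{\lambda-g}{\delta+\rho}\log\Big(\frac{(\lambda-g)(N+1)}{\delta+\rho}\,\frac{d\Dcal}{d\nu}\Big)d\Dcal\\
&\qquad\le\frac1{\delta+\rho}\Big[\frac\delta N+\int(\lambda-g)\log\frac{\lambda c(N+1)}{\delta}\,d\Dcal\Big].
\end{align*}
At each position this choice is made $\delta+\rho$ times in expectation. By \eqref{eq:scalar}, the total cost is at most $\delta+(b/\delta)\big(5+4\log(c(N+1)/\delta)\big)$.

Adding the three contributions gives
\[
\frac{\log c}2+\delta+\frac b\delta\Big(11+4\log\frac{c(N+1)}{\delta}\Big).
\]
The first two terms sum to at most $\Lambda$. Since $c(N+1)/\delta\le4N^2c\le e^{2\Lambda}/8$ and $\Lambda\ge\log8$, the last parenthesis is at most $10\Lambda$. Substituting $\delta=m/(2N)$ proves the lemma.
\end{proof}

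\begin{proof}[Proof of Theorem~\ref{thm:transport}]
\emph{The learner $A^+$.} Split the data into a sample $S$ of size $N+m$ and validation examples $(x_t,y_t)$, $1\le t\le m$. Let $f$ be the output of $A$ on the first $N$ entries of $S$ with a fresh seed. Given $S$ and $f$, let $\Gamma$ be the law of the model
\[
h=f\star A(S',U'),\qquad S'\sim K(\cdot\mid S),
\]
where $K$ is the kernel of Lemma~\ref{lem:simulation} and $U'$ is another fresh seed. Let $h_t$ be the mean of $h$ under the law proportional to $\prod_{s<t}h(y_s\mid x_s)\,\Gamma(dh)$. The learner $A^+$ outputs $\frac1m\sum_{t=1}^mh_t$. Wherever a normalizer vanishes we predict uniformly, which does not affect any finite bound below. The construction depends on neither $\theta$ nor $Q$.

Fix $\theta$. For every law $\Gamma'$ on models, telescoping and the Gibbs variational inequality give
\[
\sum_{t}-\log h_t(y_t\mid x_t)
=-\log\int\prod_th(y_t\mid x_t)\,\Gamma(dh)
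\le\int\sum_t-\log h(y_t\mid x_t)\,\Gamma'(dh)+\KL(\Gamma'\|\Gamma).
\]
Let $\Gamma'$ depend on $\theta$, $S$ and $f$, but not on the validation examples. Taking expectations and using convexity of the loss, we obtain
\begin{equation}\label{eq:mixture}
\ell_\theta(A^+)\le\EE\int\ell_\theta(h)\,\Gamma'(dh)+\frac1m\,\EE\,\KL(\Gamma'\|\Gamma).
\end{equation}

\emph{Proof of \eqref{eq:transport}.} We may assume $\EE_Q\,\ell_\theta<\infty$. Let $b=\KL(Q\|P_\theta)$. Reweight the law of a training set and seed by the density $dQ/dP_\theta$ evaluated at the output of $A$, and call the result $\widetilde Q$. Under $\widetilde Q$ the output of $A$ has law $Q$, and the divergence of $\widetilde Q$ from the original law is $b$. By the chain rule $b=b_1+b_2$, where $b_1$ is the divergence of the training set and $b_2$ is the conditional divergence of the seed.

Let $K'$ be the kernel that Lemma~\ref{lem:simulation} provides for the training set marginal of $\widetilde Q$. Draw $S'\sim K'(\cdot\mid S)$, then $U'\sim\widetilde Q(\cdot\mid S')$, and put $f'=A(S',U')$. The pair $(f,f')$ is a coupling of $P_\theta$ and $Q$. Let $\Gamma'$ be the law of $f\star f'$ given $S$ and $f$. By data processing and the chain rule,
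\[
\EE\,\KL(\Gamma'\|\Gamma)\le\Lambda\Big(1+\frac{20Nb_1}m\Big)+b_2\le\Lambda\Big(1+\frac{20Nb}m\Big).
\]
Now \eqref{eq:pool} and \eqref{eq:mixture} give
\[
2\ell_\theta(A^+)\le\ell_\theta(A)+\EE_Q\,\ell_\theta-W_2^2(P_\theta,Q)+\frac{2\Lambda}m\Big(1+\frac{20Nb}m\Big),
\]
which rearranges to \eqref{eq:transport}.

\emph{Proof of \eqref{eq:pointwise}.} Let $\Phi$ be $1$-Lipschitz with values in $\RR^r$. It is bounded because $d\le\sqrt2$. We may assume it has mean zero under $P_\theta$, and we denote its covariance by $\Sigma$. Let $f\sim P_\theta$ and $W=\Phi(f)+\zeta$, where $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $f$. Let $Q_W$ be the conditional law of $f$ given $W$. We apply \eqref{eq:transport} to $Q_W$ and average over $W$, using three facts.

First, the laws $Q_W$ average to $P_\theta$, so the two loss terms on the left side cancel. Second, the capacity bound for the Gaussian channel gives
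\[
\EE\,\KL(Q_W\|P_\theta)=I(f;W)\le\frac r2\log2 .
\]
Third, the predictor $W/2$ of $\Phi(f)$ has mean squared error $\frac12\operatorname{tr}\Sigma$, and the conditional mean does at least as well. Since $\Phi$ is $1$-Lipschitz, it follows that
\[
\EE\,W_2^2(P_\theta,Q_W)\ge\EE\big\|\EE[\Phi(f)\mid W]\big\|_2^2\ge\tfrac12\operatorname{tr}\Sigma .
\]
Together these yield
\[
\tfrac12\operatorname{tr}\Sigma\le2\big(\ell_\theta(A)-\ell_\theta(A^+)\big)+\frac{2\Lambda}m\Big(1+\frac{7rN}m\Big).
\]
Use $1\le rN/m$ and take the supremum over $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variance of a $1$-Lipschitz map is at most half the expected squared distance between two independent runs. Theorem~\ref{thm:similar}(a) therefore gives
\begin{equation}\label{eq:trivial}
\sigma_r^2\le\Delta+L(N)-L(2N)\le\Delta+V .
\end{equation}
This implies \eqref{eq:main} when $r\Lambda>NV$. Otherwise, average \eqref{eq:pointwise} over the prior. Since $\EE\,\ell_\theta(A^+)\ge L(N+2m)$,
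\begin{equation}\label{eq:raw}
\sigma_r^2\le4\Delta+4\big(L(N)-L(N+2m)\big)+\frac{32r\Lambda N}{m^2}
\le4\Delta+\frac{8mV}N+\frac{32r\Lambda N}{m^2}.
\end{equation}
Let $t=(r\Lambda N^2/V)^{1/3}$. We have $t\le N$ in the present case, and $t\ge1$ because $V\le N\log|\Ycal|$. The choice $m=\lceil t\rceil\le\min\{2t,N\}$ gives \eqref{eq:main}.

For \eqref{eq:average}, put $\Lambda_0=\log(8N_0|\Ycal|)$. If $r\Lambda_0>N_0G$, the first inequality in \eqref{eq:trivial} bounds every term by $G$, which suffices. Otherwise, fix $m\le N_0$ and average the first inequality in \eqref{eq:raw} over $N_0\le N<2N_0$. Only increments $L(i)-L(i+1)$ with $N_0\le i<4N_0$ occur, and each is counted at most $2m$ times. The average is thus at most
\[
\frac{8mG}{N_0}+\frac{64r\Lambda_0N_0}{m^2}.
\]
Taking $m=\lceil(r\Lambda_0N_0^2/G)^{1/3}\rceil\le N_0$ completes the proof.
\end{proof}

\section{A matching lower bound}
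\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Implied constants and the constant $c>0$ may depend on $\beta$. Put $a=3/(1-\beta)>3$. An input is a pair $(j,v)$. The task $j\ge1$ has probability $\mu_j=\gamma j^{2-a}$, where $\gamma$ normalizes, and $v$ is uniform in $\mathbb F_2^{j^2}$. The label is $\langle w_j,v\rangle$. Under the prior, the vectors $w_j\in\mathbb F_2^{j^2}$ are independent and uniform.

The Bayes model is exact when $v$ lies in the span of the training inputs from task $j$, and it is uniform otherwise. Let $\rho_j$ be the fraction of $\mathbb F_2^{j^2}$ in this span. One more example doubles $\rho_j$ with probability $\mu_j(1-\rho_j)$. Hence
\begin{equation}\label{eq:parity}
L(N)=\log2\sum_j\mu_j\,\EE[1-\rho_j],
\qquad
L(N)-L(N+1)=\log2\sum_j\mu_j^2\,\EE[\rho_j(1-\rho_j)].
\end{equation}
Let $X_j\sim\mathrm{Bin}(N,\mu_j)$ count the examples from task $j$, and put $J=(\gamma N)^{1/a}$. Then $\lambda_j:=\EE X_j=j^2(J/j)^a$. Counting dimensions and taking a union bound over nonzero linear functionals, we find
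\begin{equation}\label{eq:rank}
\rho_j\le2^{X_j-j^2},\qquad\PP(\rho_j<1\mid X_j)\le2^{j^2-X_j}.
\end{equation}
In particular, $\EE[\rho_j(1-\rho_j)]\le\EE\,2^{-|X_j-j^2|}$.

\emph{The learning curve.} If $j\ge2J$, then $\lambda_j\le j^2/8$. If $j\le J/2$, then $\lambda_j\ge\max\{8j^2,J^2\}$. In both cases Chernoff bounds give $\EE\,2^{-|X_j-j^2|}=O(e^{-cJ^2})$.

Now let $J/2<j<2J$. Then $\lambda_j=\Theta(J^2)$ and $|\lambda_j-j^2|\ge j|J-j|\ge J|J-j|/2$. Split $X_j$ into two independent binomials with $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ trials. Each has variance $\Theta(J^2)$, and hence largest atom $O(1/J)$. If $X_j=s$, one of the two deviates from its mean by at least $|s-\lambda_j|/2$, and the other must then take one specified value. Chebyshev's inequality gives
\[
\PP(X_j=s)=O\Big(\frac1{J(1+|s-\lambda_j|/J)^2}\Big)
=O\Big(\frac{(1+|s-j^2|)^2}{J(1+|j-J|)^2}\Big).
\]
Summing against $2^{-|s-j^2|}$ shows that $\EE\,2^{-|X_j-j^2|}=O\big(J^{-1}(1+|j-J|)^{-2}\big)$. By \eqref{eq:parity},
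\[
L(N)-L(N+1)=O(J^{3-2a})=O(N^{-1-\beta}).
\]
Thus $V(N)=O(N^{-\beta})$. Since $L(N)\to0$ by dominated convergence, summing the increments gives $L(N)=O(N^{-\beta})$. For large $N$, \eqref{eq:rank} and a Chernoff bound give $\EE\rho_j\le1/2$ for all $j\ge2J$. Therefore $L(N)=\Omega(J^{3-a})=\Omega(N^{-\beta})$.

\emph{The observable variance.} Take $j=\lceil J\rceil$. Then $|\lambda_j-j^2|=O(J)$ and $\Var X_j=\Theta(J^2)$. By the Berry--Esseen theorem, the events $X_j\le j^2-1$ and $X_j\ge j^2+1$ both have probability $\Omega(1)$. By \eqref{eq:rank}, so do the events $\rho_j\le1/2$ and $\rho_j=1$. These events depend only on the inputs, so this holds for every $\theta$. Let $u$ be the uniform distribution on the two labels and define
\[
\Phi(f)=\Big(\EE_x\Big[\indi\{x\text{ belongs to task }j\}\,\big\|\sqrt{f(x)}-\sqrt u\big\|_2^2\Big]\Big)^{1/2}.
\]
This statistic is $1$-Lipschitz, and for the Bayes model it equals $\sqrt{(2-\sqrt2)\mu_j\rho_j}$. Its variance is therefore $\Omega(\mu_j)=\Omega(J^{2-a})=\Omega(N^{-(1+2\beta)/3})$.
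\end{proof}

\end{document}
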